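# Sample size lower bounds for testing stratified chain regression graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified chain regression graphical models use labeled arcs to represent context-specific independencies. We study how many observations are needed, in the worst case over graphs, to test their fit. We consider one block of $k$ binary responses, covariates uniformly distributed on a table with $m$ cells, and alternatives at a fixed small total variation distance. Without labels, the required sample size has order $m^{3/4}$ for every fixed $k\ge2$. With arbitrary labels, this remains true for two responses. With three or four responses, the exponent stays below one but tends to one as the distance decreases. With five responses, we construct admissible graphs for which every test needs at least order $m/\log m$ observations. Up to the logarithm, this is the cost of estimating the whole table.

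**Keywords:** Chain graphs; context-specific independence; goodness of fit; minimax testing; sparse contingency tables

## 1. Introduction

When several categorical responses are regressed on categorical covariates, the contingency table quickly becomes larger than the sample. Chain regression graphs simplify such regressions through marginal and conditional independencies; see Drton [5] and Marchetti and Lupparelli [9]. Further simplification comes from independencies that hold only for some covariate values. Pensar et al. [13] and Nyman et al. [12] represent these by labels on the arcs of directed and undirected graphs.

Nicolussi and Cazzaro [11] combine the two ideas in the stratified chain regression graphical model (SCRGM). They show that the labels impose linear constraints on a smooth parameterization, and they select a graph by testing single statements and then the resulting model. They note that their parameters are not variation independent once a component has more than two vertices. Further study of the parameterization and of the performance of learning procedures is left open.

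For a single independence statement, testing is known to be much cheaper than estimation. Canonne et al. [4] prove that independence of two binary variables, given an arbitrarily distributed variable with $m$ levels, needs order $m^{6/7}$ observations at a fixed small distance. They also treat larger alphabets. Neykov et al. [10] consider continuous conditioning variables, and Seyfried et al. [14] measure dependence by conditional mutual information. These results do not determine the cost of testing a whole graph, because a distribution can almost satisfy every statement and still be far from the model.

In this work, we show that labels can remove nearly all of this saving. We take $k$ binary responses, uniform covariates on $m$ cells, and a fixed small distance. For $k\ge5$, we prove a worst-case lower bound of order $m/\log m$. It applies to every test, so no other parameterization or statistic avoids it. Both the labels and the fifth response are necessary: the exponent of $m$ is $3/4$ without labels, and is below one for $k\le4$. To our knowledge, no lower bound with exponent one was known for these models. The hard graphs use general labels, as in [11, Section 3]; we do not settle the subclass with inequality labels.

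Section 2 describes the models and the testing problem. Section 3 treats the cases in which it suffices to check the independencies. Section 4 contains the main results, and Section 5 applies them to model selection. Section 6 concludes. Appendix A.1 states the auxiliary results, and Appendix A.2 contains all the proofs.

## 2. Stratified chain regression graphical model

We consider graphs with two chain components. The first is complete and contains the covariates $X=(X_j)$, with values in a product table $\mathcal I$ of $m$ cells. The second contains the binary responses $Y_a$, $a\in T=\{1,\dots,k\}$.

Each arc $j\to a$ carries the set $\mathcal K_{ja}\subseteq\mathcal I$ of cells where it vanishes. Membership in $\mathcal K_{ja}$ does not depend on coordinate $j$. Each arc $a\leftrightarrow b$ between responses similarly carries a set $\mathcal K_{ab}\subseteq\mathcal I$. The empty set gives an ordinary arc, the set $\mathcal I$ gives a missing arc, and any other set gives a labeled arc, or *stratum*. A graph without strata is *unlabeled*.

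A *kernel* $p=(p_x)_{x\in\mathcal I}$ lists the distributions of $Y$ given $X=x$. We write $p_x^A$ for the margin on $A\subseteq T$. Disjoint nonempty sets $B,B'\subseteq T$ are *split at* $x$ if $x\in\mathcal K_{ab}$ for all $a\in B$ and $b\in B'$.

**Definition 2.1.** The model $\mathcal M=\mathcal M(\mathcal G)$ of a graph $\mathcal G$ consists of the kernels satisfying:

- **M1.** If $x,x'$ differ only in coordinate $j$, and $x\in\mathcal K_{ja}$ for all $a\in A$, then $p_x^A=p_{x'}^A$.
- **M2.** If $B,B'$ are split at $x$, then $p_x^{B\cup B'}=p_x^B\otimes p_x^{B'}$.

These conditions are instances of the global stratified Markov property [11, Definition 3.5]. Conversely, after conditioning on a context, they give the block-recursive Markov property of the reduced graph, and hence its global property [5, 9].

We call a graph *admissible* if it meets the conditions of [11, Lemma 2] and the model does not force the independence attached to any stratum to hold in all cells. Our upper bounds do not require admissibility.

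We observe $n$ independent copies of $(X,Y)$, with $X$ uniform on $\mathcal I$. The total variation distance between two such joint distributions is
$$
d(p,q)=\frac1m\sum_{x\in\mathcal I}\operatorname{TV}(p_x,q_x).
$$

**Definition 2.2.** Let $n(\mathcal G,\varepsilon)$ be the least $n$ for which some test accepts every $p\in\mathcal M$ and rejects every $p$ with $d(p,\mathcal M)>\varepsilon$, each with probability at least $2/3$. Let $n_k(m,\varepsilon)$ be its maximum over graphs with $k$ responses and at most $m$ cells. Let $n_k^0(m,\varepsilon)$ be the maximum over the unlabeled ones.

Requiring strictly positive kernels does not change these numbers. Indeed, flipping each response independently with a small probability preserves M1 and M2 and makes a kernel positive, while rejection probabilities are continuous in $p$.

Throughout, $\varepsilon_0>0$ is a sufficiently small absolute constant. The symbols $\lesssim$ and $\asymp$ refer to $m\to\infty$, with constants depending on $k$ and $\varepsilon$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $k$.

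## 3. Testing the independence constraints

It is convenient to describe the model through cumulants, a variant of the moment coordinates of Drton and Richardson [6]; see Sturmfels and Zwiernik [15]. For nonempty $A\subseteq T$, let $\kappa_x^A(p)$ be the joint cumulant of $(Y_a)_{a\in A}$ under $p_x$.

**Definition 3.1.** The *$A$-classes* are the classes of the equivalence relation on $\mathcal I$ generated by the pairs $x,x'$ in M1. An $A$-class is *null* if some partition $A=B\cup B'$ is split at one of its cells. The space $\mathcal L_A\subseteq\mathbb R^{\mathcal I}$ consists of the vectors that are constant on each $A$-class and zero on the null classes.

If $B\subseteq A$, every $A$-class lies in a $B$-class.

**Lemma 1.** *A kernel $p$ belongs to $\mathcal M$ if and only if $\kappa^A(p)\in\mathcal L_A$ for every nonempty $A\subseteq T$.*

Let $\bar\kappa^A$ be the orthogonal projection of $\kappa^A(p)$ on $\mathcal L_A$. It is zero on null classes and equals the class average elsewhere. The average violation of the constraints is
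$$
V(p)=\frac1m\sum_A\sum_{x\in\mathcal I}\big(\kappa_x^A(p)-\bar\kappa_x^A\big)^2 .
$$

**Lemma 2.** *For every graph and $0<\lambda\le1/2$, there is a test using $O(\lambda m)$ observations that accepts every $p\in\mathcal M$ and rejects every $p$ with $V(p)\ge C/(\lambda^2\sqrt m)$, each with probability at least $0.9$. For $k=1$, the threshold can be taken to be $C/(\lambda\sqrt m)$.*

Thus a violation of fixed size can always be detected with order $m^{3/4}$ observations. In two cases, this is enough to test the model.

**Theorem 3.1.** *For every $k$ and $\varepsilon>0$ there is $v>0$ with the following property. If the graph is unlabeled, or if $k\le2$, then $V(p)\le v$ implies $d(p,\mathcal M)\le\varepsilon$.*

**Corollary 3.1.** *For fixed $0<\varepsilon\le\varepsilon_0$,*
$$
n_1(m,\varepsilon)\asymp m^{1/2},\qquad n_2(m,\varepsilon)\asymp m^{3/4},\qquad n_k^0(m,\varepsilon)\asymp m^{3/4}\quad(k\ge2).
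$$

The lower bounds in this corollary use known arguments: the birthday bound and the moment matching of [4]. The upper bound for unlabeled graphs rests on a theorem of Austin and Tao [1]. The next example shows that Theorem 3.1 fails for three responses with strata.

**Example 3.1.** Let $k=3$. The covariate $X_1$ names one of the three pairs of responses, and $X_2\in\{0,\dots,D\}$. The arcs from $X_2$ vanish for the two responses named by $X_1$. All arcs from $X_1$ vanish when $X_2=0$. Thus the three named pairs must have laws that are margins of a single distribution.

Let $p_x$ be uniform when $x_2=0$. Otherwise let it be uniform on the outcomes in which the named pair disagrees. Every violated equation involves one of the three cells with $x_2=0$, and $V(p)=O(1/m)$. However, among three bits some two agree. Under any member of $\mathcal M$, the three agreement probabilities therefore sum to at least one. Hence $d(p,\mathcal M)\ge D/(3D+3)\ge1/6$.

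The obstruction is the variation dependence noted in [11]. A similar contrast between two and three parties is familiar from no-signalling games [8].

## 4. Sample size for stratified chain regression graph models

In Example 3.1, a test can still estimate the three pair laws and see that they are incompatible. To obtain lower bounds, we spread the incompatibility over many classes that are too small to estimate.

### 4.1. Five or more responses

**Theorem 4.1.** *For fixed $k\ge5$ and $0<\varepsilon\le\varepsilon_0$,*
$$
\frac m{\log m}\lesssim n_k(m,\varepsilon)\lesssim m .
$$
*The lower bound holds for admissible graphs with binary covariates. It remains true if the test chooses its $n$ cells sequentially and is told the exact distribution $p_x$ in each.*

The construction has two ingredients. The first forces a continuous parameter to behave like a bit. Write $\chi_A=\sum_{a\in A}Y_a \bmod 2$, and abbreviate $\{1,3,5\}$ to $135$, and so on.

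**Lemma 3.** *Suppose that $(Y_1,Y_2)$ is independent of $(Y_3,Y_4)$, and that $P(\chi_{135}=\chi_{245}=0)\ge1-\eta$. Then, for some $w\in\{0,1\}$,*
$$
P(\chi_{12}=\chi_{34}=\chi_{145}=w)\ge1-2\eta .
$$

**Example 4.1.** Let $\mu(z_1,z_2,z_3)$ be uniform on the four outcomes with $\chi_{12}=z_1$, $\chi_{34}=z_2$ and $\chi_{145}=z_3$. The other constant parities are
$$
\chi_{1234}=z_1+z_2,\quad \chi_{135}=z_2+z_3,\quad \chi_{245}=z_1+z_3,\quad \chi_{235}=z_1+z_2+z_3. \tag{1}
$$
None of the sets $12,34,145,135,245,235$ contains another of these seven sets. Hence the margin on each of the six is uniform subject to its own parity. Moreover, $(Y_1,Y_2)$ is independent of $(Y_3,Y_4)$. In particular, $\mu(0,0,0)$ and $\mu(1,1,1)$ satisfy Lemma 3 with $\eta=0$ and have the same margins on $135$ and $245$, but they store different bits.

The identity $\chi_{12}+\chi_{34}+\chi_{145}+\chi_{235}=0$ lets a single cell impose an equation on three stored bits. The second ingredient places any system of such equations in a table of binary covariates.

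A *system* is a list of $E$ triples $e=(v_1,v_2,v_3)$ of variables, with repetitions allowed. Each triple stands for the equation $z_{v_1}+z_{v_2}+z_{v_3}=0$ modulo two. Let $\deg v\ge1$ be the number of occurrences of $v$. Two points of a binary cube are neighbors if they differ in one coordinate.

**Lemma 4.** *For every system there is a binary cube $Q$, with $|Q|$ within absolute constant factors of $E\log(2E)$, containing disjoint connected sets $S_v$ and distinct points $x_e$ outside them, such that:*

1. *$\dfrac{\deg v}{64E}\le\dfrac{|S_v|}{|Q|}\le\dfrac{2\deg v}{E}$ for every variable $v$;*
2. *for every $e=(v_1,v_2,v_3)$, the point $x_e$ has three distinct neighbors $x_{e,i}\in S_{v_i}$.*

With these lemmas, a test of the SCRGM gives a test of whether a word is close to a solution of the system. The codes of Ben-Sasson et al. [2] then yield Theorem 4.1.

### 4.2. Three or four responses

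With at most four responses, errors can be absorbed gradually along chains of small classes. Given $\Delta\ge1$, call a class *large* if it has more than $\Delta$ cells, and *small* otherwise.

**Lemma 5.** *Let $k\le4$, let $p$ be a kernel, and let $R$ be a positive integer. Suppose that some $q\in\mathcal M$ satisfies $|\kappa_x^A(q)-\bar\kappa_x^A|\le1/R$ on every large $A$-class, for all $A$. Then*
$$
d(p,\mathcal M)\le CR^{-1/4}+R^2(16\Delta)^RV(p).
$$

A test can therefore check the independencies and, separately, the compatibility of the large classes. This gives the upper bound in the next theorem. For the lower bound, we hide the contradiction of Example 3.1 by repeatedly splitting bits into random shares, a standard device in cryptography [7].

**Theorem 4.2.** *For $k\in\{3,4\}$ and fixed $0<\varepsilon\le\varepsilon_0$,*
$$
m^{1-C/\log(1/\varepsilon)}\lesssim n_k(m,\varepsilon)\lesssim m^{1-c\varepsilon^4}.
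$$
*The lower bound holds for admissible graphs with binary covariates in which only directed arcs are labeled.*

## 5. Application to the learning procedure

Table 1 collects the results in terms of the exponent $\limsup_{m\to\infty}\log n/\log m$.

**Table 1.** Worst-case exponents for binary responses, uniform covariates and fixed $\varepsilon\le\varepsilon_0$.

| Responses | Unlabeled graphs | Arbitrary labels |
|---|---|---|
| $1$ | $1/2$ | $1/2$ |
| $2$ | $3/4$ | $3/4$ |
| $3$ or $4$ | $3/4$ | below $1$, with limit $1$ as $\varepsilon\to0$ |
| $5$ or more | $3/4$ | $1$ |

Consider a procedure that, like Algorithm 1 of [11], first screens independence statements and then tests the selected model. Suppose that general labels are allowed and that the second stage uses fresh observations.

For unlabeled graphs, or at most two responses, the test of Lemma 2 suffices for the second stage. With three responses and strata, Example 3.1 shows that no fixed tolerance on the average violation suffices. With five responses, Theorem 4.1 shows that validating some admissible graphs needs almost as many observations as estimating the saturated model. Choosing the covariate values by design does not remove this cost.

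## 6. Conclusions

Strata preserve the smoothness of chain regression models, but they can greatly increase the sample size needed to test them. For binary responses and uniform covariates, five is the least number of responses for which the worst-case exponent equals one.

We have not closed the logarithmic gap in Theorem 4.1, or determined the exact dependence on $\varepsilon$ in Theorem 4.2. The labels in our constructions are long, and short labels or inequality labels may allow better rates. Our upper bounds concern sample size rather than computation, and the constant for general unlabeled graphs is not explicit.

## Appendices

### A.1. Further results

We use three published results.

**Hereditary colorings** (Austin and Tao [1], Theorem 1.5 of the arXiv version). Color the ordered $s$-tuples of distinct points of a finite set from a fixed finite palette. Let $\mathcal P$ be a property preserved by relabeling the points and by restriction to subsets. For every $\eta>0$ there are $N$ and $\delta>0$ with the following property. If the set has at least $N$ points, and at least a fraction $1-\delta$ of its $N$-subsets have $\mathcal P$, then recoloring at most a fraction $\eta$ of the tuples produces a coloring with $\mathcal P$.

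**Codes that are hard to test** (Ben-Sasson et al. [2]). There are constants $r$ and $\delta>0$ such that, for all large $N$, some linear code in $\mathbb F_2^N$ has the following two properties. It is defined by parity checks involving at most $r$ coordinates each. Every randomized adaptive algorithm that distinguishes its codewords from words at Hamming distance at least $\delta N$ from the code, with error at most $1/3$, reads at least $\delta N$ coordinates in the worst case.

**Routing** (Beneš [3]). Every permutation of $\{0,1\}^\ell$ is a composition of $2\ell-1$ permutations, each of which preserves all coordinates except one.

We also need a way to pass from uniformly small violations to the exact model.

**Lemma 6.** *Let $h$ be a kernel. If there are $\gamma^A\in\mathcal L_A$ with $|\kappa_x^A(h)-\gamma_x^A|\le\eta$ for all $A$ and $x$, then $d(h,\mathcal M)\le C\eta^{1/k}$.*

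### A.2. Proofs

We use two standard facts about cumulants. First, the entries of a signed measure of total mass one on $\{0,1\}^A$ and its cumulants $(\kappa^B)_{\varnothing\ne B\subseteq A}$ are polynomial functions of each other. Both maps are therefore Lipschitz on bounded sets. Second, $Y_B$ and $Y_{B'}$ are independent exactly when $\kappa^A=0$ for every $A\subseteq B\cup B'$ meeting both sets.

Lower bounds extend from $k$ to $k+1$ responses. Add a response with all its arcs present and unlabeled, and simulate it by an independent fair bit. The new model constrains only the first $k$ responses, so the distance to the model is unchanged.

**Proof of Lemma 1.** Condition M1 says that $p^A$ is constant on $A$-classes for every $A$. Since $A$-classes refine $B$-classes for $B\subseteq A$, this is equivalent to constancy of every $\kappa^A$ on $A$-classes. Given this constancy, the second fact above shows that M2 is equivalent to vanishing on the null classes. □

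**Proof of Lemma 2.** A *batch* is a Poisson number of observations with mean $-m\log(1-\lambda)\le2\lambda m$. It occupies each cell independently with probability $\lambda$.

Let $u_x$ be a fixed polynomial of degree at most $g$ in the entries of $p_x$. It is the expectation of a bounded function of $g$ independent observations from $p_x$. Take $g$ batches. If all of them occupy $x$, let $U_x$ be this function of their first observations in $x$. Otherwise put $U_x=0$. The $U_x$ are independent, and
$$
|U_x|\le C,\qquad \mathbb EU_x=\lambda^gu_x,\qquad \operatorname{Var}U_x\le C\lambda^g. \tag{2}
$$

Let $U'$ be an independent copy of $U$, and let $\Pi$ be an orthogonal projector on $\mathbb R^{\mathcal I}$. Then $S=U^\top\Pi U'/(\lambda^{2g}m)$ has mean $\|\Pi u\|^2/m$. Expand $U^\top\Pi U'$ about the means of $U$ and $U'$. The two linear terms have variance at most $C\lambda^{3g}m$. The bilinear term has variance at most $C\lambda^{2g}\sum_{x,y}\Pi_{xy}^2\le C\lambda^{2g}m$. Hence
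$$
\operatorname{Var}S\le C/(\lambda^{2g}m). \tag{3}
$$

Assign to each null $A$-class a partition $A=B\cup B'$ that is split at one of its cells. Let $W$ be the sum of $\|\Pi u\|^2/m$ over the following choices, for all $A$ and $y\in\{0,1\}^A$:

- $u_x=p_x^A(y)$, where $\Pi$ subtracts the $A$-class averages;
- for each partition $A=B\cup B'$, the vector $u_x=p_x^A(y)-p_x^B(y_B)p_x^{B'}(y_{B'})$, where $\Pi$ keeps the coordinates in the null classes assigned that partition.

On $\mathcal M$ we have $W=0$. In general, $V\le CW$. To see this on a null class, compare $p_x^A$ with $p_x^B\otimes p_x^{B'}$, whose $A$-cumulant is zero. On any other class, compare $p_x^A$ with its class average, whose $A$-cumulant does not depend on $x$. In both cases apply the Lipschitz property.

There are $O(1)$ terms in $W$. By (3) with $g=2$, it has an unbiased estimator with standard deviation $O(1/(\lambda^2\sqrt m))$. For $k=1$, take $g=1$. Chebyshev's inequality gives a test with error at most $0.09$. Truncating the number of observations at $100$ times its mean adds at most $0.01$. □

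**Proof of Lemma 6.** We may assume that $\eta$ is small. Let $h_x^*$ be the signed measure with cumulants $\gamma_x^A$. Then $\|h_x^*-h_x\|_1\le C\eta$.

Apply to both measures the operation that flips each response independently with probability $\theta=(C\eta)^{1/k}\le1/2$. Every entry of the image of $h_x$ is at least $\theta^k$. The operation does not increase the $\ell_1$ norm, so the image $q_x$ of $h_x^*$ is nonnegative.

On multilinear moments, the operation acts as the substitution $Y_a\mapsto\theta+(1-2\theta)Y_a$. It therefore applies this affine map to the means, and multiplies $\kappa^A$ by $(1-2\theta)^{|A|}$ when $|A|\ge2$. Singletons have no null classes, so all the spaces $\mathcal L_A$ are preserved. Thus $q\in\mathcal M$ by Lemma 1, and $d(h,q)\le k\theta+C\eta$. □

**Proof of Theorem 3.1.** *Case 1: $k\le2$.* For $k=1$, replace the mean by its class average. For $k=2$, the covariances compatible with means $\alpha,\beta$ form the interval
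$$
[\max(0,\alpha+\beta-1)-\alpha\beta,\ \min(\alpha,\beta)-\alpha\beta].
$$
It contains zero, and its endpoints are Lipschitz in $\alpha,\beta$. Take the means $\bar\kappa_x^1,\bar\kappa_x^2$, and move $\bar\kappa_x^{12}$ to the nearest point of their interval. These means are constant on $\{1,2\}$-classes, so the new covariance lies in $\mathcal L_{12}$. The true covariance lies in the interval of the true means, so the move is at most $C\sum_A|\kappa_x^A(p)-\bar\kappa_x^A|$. In both cases, $d(p,\mathcal M)\le C\sqrt{V(p)}$.

*Case 2: unlabeled graphs.* Merge covariates with the same children, and add one-level covariates if necessary, so that there is one covariate for each of the $s=2^k$ sets of children. This does not change the spaces $\mathcal L_A$. For connected $A$, the space $\mathcal L_A$ consists of the functions of the parent coordinates $x_{\operatorname{pa}(A)}$. For other $A$, it is $\{0\}$.

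Fix $\eta>0$. Round each $\bar\kappa_x^A$ toward zero to a multiple of $\eta$, and call the resulting vector the *color* of $x$. The colors belong to a finite palette whose entries for disconnected $A$ are zero. A color is *feasible* if it is within $2\eta$, in every entry, of the cumulants of a probability distribution.

Call $x$ *bad* if $|\kappa_x^A(p)-\bar\kappa_x^A|>\eta$ for some $A$. At most a fraction $V(p)/\eta^2$ of the cells are bad, and all other cells have feasible colors.

Let $\mathcal P$ be the following property of colorings of tuples $(w_1,\dots,w_s)$: all colors are feasible, and each $A$-entry depends only on $(w_j)_{j\in\operatorname{pa}(A)}$. Let $N,\delta$ be the constants supplied by [1] for $\mathcal P$ and $\eta$. They depend only on $\eta$ and the graph on the $k$ responses.

Put $\Omega=\mathcal I\times\{1,\dots,L\}$, with $L$ large. Give $(w_1,\dots,w_s)$ the color of the cell whose $j$th coordinate is the $j$th coordinate of $w_j$. The dependence requirement in $\mathcal P$ holds everywhere. As $L\to\infty$, the fraction of $N$-subsets containing a tuple with an infeasible color is at most $N^sV(p)/\eta^2+o(1)$. If $V(p)\le\delta\eta^2/(2N^s)$, we can therefore obtain $\mathcal P$ by recoloring at most a fraction $\eta$ of the tuples.

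For each covariate $j$ and level $i$, choose independently a uniform point $w(j,i)\in\Omega$ with $j$th coordinate $i$. For a uniform cell $x$, the tuple $(w(j,x_j))_j$ is uniform on $\Omega^s$. All chosen points are distinct with probability $1-o(1)$. Hence there is a choice of distinct points for which at most a fraction $2\eta$ of the cells correspond to recolored tuples.

Give each cell the new color of its tuple. These colors are feasible, and their $A$-entries form a vector in $\mathcal L_A$. Set $h_x=p_x$ if $x$ is not bad and its color is unchanged. Otherwise let $h_x$ be a distribution witnessing feasibility. Lemma 6 gives
$$
d(p,\mathcal M)\le2\eta+V(p)/\eta^2+C\eta^{1/k}.
$$
Choose $\eta$, and then $v$, sufficiently small. □

**Proof of Corollary 3.1.** For the upper bounds, choose $\lambda$ in Lemma 2 so that its threshold equals the number $v$ in Theorem 3.1.

For the lower bound with $k=1$, take one covariate and no arc. Compare the constant fair kernel with the random kernel whose $p_x$ are point masses at independent fair bits. With probability tending to one, the latter is at distance at least $1/4$ from the model. The two samples have the same law unless a cell is repeated, which has probability at most $n^2/(2m)$. Thus $n\gtrsim m^{1/2}$.

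For $k=2$, take one covariate pointing to both responses, and no bidirected arc. Following the finite-difference construction of [4], consider the tables
$$
P_t=\frac1{64}\begin{pmatrix}17-8t&15\\15&17+8t\end{pmatrix},
$$
whose covariance is $(1-t^2)/64$. Choose $t$ independently in each cell. Under the null, let $t=\pm1$ with equal probabilities. Under the alternative, let $t=-2,0,2$ with probabilities $1/8,3/4,1/8$.

Covariance changes by at most three times the total variation distance, so every alternative is at distance at least $1/192$ from the model. The first three moments of $t$ agree under the two priors. Hence the samples have the same law unless a cell occurs at least four times, which has probability at most $n^4/(24m^3)$. Thus $n\gtrsim m^{3/4}$. □

**Proof of Lemma 3.** When $\chi_{135}=\chi_{245}=0$, the parities $\chi_{12},\chi_{34},\chi_{145}$ are equal. Let $\alpha,\beta$ be the means of the independent bits $\chi_{12},\chi_{34}$. Then
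$$
\min(\alpha,1-\alpha)\le\alpha(1-\beta)+(1-\alpha)\beta=P(\chi_{12}\ne\chi_{34})\le\eta .
$$
Take $w$ to be the more probable value of $\chi_{12}$. □

**Proof of Lemma 4.** Choose $\ell$ with $4E\le2^\ell<8E$. Give each of the $3E$ occurrences of variables a distinct starting point in $\{0,1\}^\ell$. Place occurrences of the same variable consecutively along a Hamiltonian path of this cube.

Give each equation a distinct prefix $c_e\in\{0,1\}^{\ell-2}$. Its three occurrences have destinations $c_e00$, $c_e01$ and $c_e10$. Extend the map from starting points to destinations to a permutation, and factor it into $2\ell-1$ stages by [3]. Each stage swaps some disjoint pairs of neighbors.

Put $H=3(2\ell-1)$, and work in $\{0,1\}^\ell\times\{0,1\}\times\{0,\dots,H\}$. Each stage uses its own three layers $t,t+1,t+2$. A swap of $u,u'$ is realized by the disjoint paths
$$
(u,0,t),\ (u,0,t+1),\ (u',0,t+1),\ (u',0,t+2)
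$$
and
$$
(u',0,t),\ (u',1,t),\ (u,1,t),\ (u,1,t+1),\ (u,1,t+2),\ (u,0,t+2).
$$
Unswapped points move straight through the layers. Concatenating the stages gives disjoint paths from the starting points in layer $0$ to the destinations in layer $H-1$.

Extend the paths with destinations $c_e01$ and $c_e10$ to layer $H$, and put $x_e=(c_e00,0,H)$. This point is a neighbor of the ends of all three paths. Let $S_v$ be the union of the paths of the occurrences of $v$. It is connected through layer $0$.

Finally, place $\{0,\dots,H\}$ along a Hamiltonian path of a binary cube with fewer than $12\ell$ points. This embeds the construction in a binary cube $Q$ with $|Q|\le192\ell E$. Each of the $3E$ paths has between $3\ell$ and $12\ell$ points, so $|Q|\ge9\ell E$. The bounds on $|S_v|/|Q|$ follow. □

*Labels for the lower bounds.* In both constructions below, the covariate table is $\mathcal I=\{0,1\}^2\times Q$, so $m=4|Q|$. We identify $Q$ with the quarter $\{00\}\times Q$.

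To specify the directed labels, we assign a set $A\subseteq T$ to each edge of the cube $\mathcal I$. If the edge has direction $j$, its endpoints belong to $\mathcal K_{ja}$ exactly when $a\in A$. Condition M1 then says that the $A$-margins at its endpoints agree. Edges not mentioned receive $\varnothing$.

No arc will vanish in the quarter $\{11\}\times Q$. Thus no arc is missing, and the conditions of [11, Lemma 2] hold. The kernel on that quarter is unrestricted, so no stratum is forced to hold everywhere. The graphs are therefore admissible.

**Proof of Theorem 4.1.** For the upper bound, the empirical distribution of $(X,Y)$ has expected total variation error at most $\frac12\sqrt{2^km/n}$. It suffices to take $n=O(m/\varepsilon^2)$ and accept when this distribution is within $\varepsilon/2$ of the model.

For the lower bound, let $k=5$. We first construct a graph from an arbitrary system.

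*Step 1: the graph.* Apply Lemma 4. Call the quarters $\{10\}\times Q$ and $\{01\}\times Q$ the first and second *reservoirs*. Assign the following sets.

| Edges | Assigned set |
|---|---|
| Inside one $S_v$, or inside one reservoir | $T$ |
| From $S_v$ to the first reservoir | $135$ |
| From $S_v$ to the second reservoir | $245$ |
| From $x_e$ to $x_{e,1},x_{e,2},x_{e,3}$ | $12,\ 34,\ 145$, respectively |
| From $x_e$ to the first reservoir | $235$ |

The four bidirected arcs between $\{1,2\}$ and $\{3,4\}$ vanish exactly on $\bigcup_vS_v$. All other bidirected arcs are ordinary.

For any assignment $z$ of the variables, define a kernel $p^z$. It equals $\mu(z_v,z_v,z_v)$ on $S_v$, equals $\mu(z_{v_1},z_{v_2},z_{v_3})$ at $x_e$, and equals $\mu(0,0,0)$ elsewhere. By Example 4.1 and (1), $p^z\in\mathcal M$ whenever $z$ solves the system.

*Step 2: recovering a solution.* Let $z$ be arbitrary, and suppose that $q\in\mathcal M$ has $\tau=d(p^z,q)<1/28$. The kernel $q$ is constant on each reservoir. The total variation distances of these two laws from $\mu(0,0,0)$ sum to at most $4\tau$.

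The kernel $q$ is also constant on each $S_v$. There it shares its $135$- and $245$-margins with the reservoirs, so Lemma 3 applies with $\eta=4\tau$. Let $w_v$ be the resulting bit.

At $x_e$, each of the events
$$
\chi_{12}=w_{v_1},\qquad\chi_{34}=w_{v_2},\qquad\chi_{145}=w_{v_3}
$$
fails with probability at most $8\tau$. The event $\chi_{235}=0$ fails with probability at most $4\tau$. Since $28\tau<1$, some outcome satisfies all four events. The four parities sum to zero identically, so $w_{v_1}+w_{v_2}+w_{v_3}=0$. Thus $w$ solves every equation.

If $w_v\ne z_v$, then $\operatorname{TV}(p_x^z,q_x)\ge1-8\tau\ge1/2$ on $S_v$. Since $|S_v|/m\ge1/(256E)$, we conclude that
$$
d(p^z,\mathcal M)\ge\min\left\{\frac1{28},\ \frac{\min_w\#\{v:w_v\ne z_v\}}{512E}\right\}, \tag{4}
$$
where $w$ ranges over the solutions.

*Step 3: the hard system.* Take a code of length $N$ from [2], and retain a linearly independent set of at most $N$ of its checks that defines it. For each check $z_{i_1}+\dots+z_{i_l}=0$, introduce new variables $s_0,\dots,s_l$ and the equations
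$$
s_0+s_0+s_0=0,\qquad s_{j-1}+z_{i_j}+s_j=0\quad(1\le j\le l),\qquad s_l+s_l+s_l=0 .
$$
For a coordinate $i$ in no check, add $z_i+z_i+s=0$ with a new variable $s$. The system has $N/3\le E\le(r+3)N$ equations, and its solutions restrict to codewords.

Extend any word to the new variables by taking partial sums, with $s_0=s=0$. Each new value depends on at most $r$ coordinates. A codeword extends to a solution, and so gives a kernel in $\mathcal M$. By (4), a word at distance at least $\delta N$ from the code gives
$$
d(p^z,\mathcal M)\ge\min\{1/28,\ \delta/(512(r+3))\}>\varepsilon_0,
$$
provided that $\varepsilon_0$ is small enough.

For any cell $x$, the whole distribution $p_x^z$ can be found by reading at most $3r$ coordinates of the word. A test using $n$ cells, random or sequentially chosen, therefore yields a test of the code with at most $3rn$ queries. Hence $n\ge\delta N/(3r)$. The table has order $N\log N$ cells, so for a given bound $m$ we may take $N\asymp m/\log m$. □

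**Proof of Lemma 5.** Put $\eta=1/R$, and define bad cells as in the proof of Theorem 3.1. There are at most $R^2V(p)m$ of them.

Join two cells if they lie in a common small $A$-class for some $A$. Let $\rho(x)$ be the distance from $x$ to the bad cells in this graph, possibly infinite. There are at most $15$ sets $A$, so each cell has at most $15\Delta$ neighbors. The fraction of cells with $\rho(x)\le R$ is therefore at most
$$
R^2(16\Delta)^RV(p). \tag{5}
$$

Put $t_x=\min(1,\rho(x)/R)$, and construct a kernel $h$ in three steps.

1. Form the mixture $t_xp_x+(1-t_x)q_x$.
2. Call response $a$ *frozen* at $x$ if the $\{a\}$-class of $x$ is small and contains a cell with $\rho<R$. Replace every frozen response by the constant $0$.
3. On each null $T$-class, choose a partition $T=B\cup B'$ that is split at one of its cells. Replace the distribution by the product of its $B$- and $B'$-margins.

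In step 3, every $A$ meeting both $B$ and $B'$ has a null $A$-class at the cell concerned. This step sets those cumulants to zero and preserves all others.

If $\rho(x)>R$, the first two steps leave $p_x$ unchanged. Since $x$ is not bad, the third changes it by $O(\eta)$. Thus $d(p,h)$ is at most (5) plus $O(\eta)$.

By Lemma 6, it remains to show that each $\kappa^A(h)$ is uniformly within $O(\eta)$ of $\mathcal L_A$. Step 3 handles the null $T$-classes. Since $k\le4$, it suffices to prove two claims about the kernel after step 2:

- (a) $\kappa^A$ varies by $O(\eta)$ on each $A$-class;
- (b) $\kappa^A=O(\eta)$ on each null $A$-class with $|A|\le3$.

Fix an $A$-class $F$. Whether a given $a\in A$ is frozen is constant on $F$. If one is frozen, then $\kappa^A=0$ on $F$ and both claims hold. Assume that none is frozen.

*Claim (a).* The numbers $\bar\kappa^B$, $B\subseteq A$, are constant on $F$ and define a signed measure $\bar p_F$. The margin $q^A$ also has a constant value $q_F^A$ there. Since $t_x=0$ at bad cells, the $A$-margin of the mixture is
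$$
t_x\bar p_F+(1-t_x)q_F^A+O(\eta),\qquad x\in F .
$$
If $F$ is small, $t_x$ varies by at most $\eta$ on $F$. If $F$ is large, so is the $B$-class containing it for every $B\subseteq A$, and the hypothesis gives $\bar p_F=q_F^A+O(\eta)$. In either case the margin varies by $O(\eta)$, which proves (a).

*Claim (b).* Let $F$ be null and $x\in F$. Then $\kappa_x^A(q)=0$, and $|\kappa_x^A(p)|\le\eta$ unless $t_x=0$. This settles the cases $t_x\in\{0,1\}$.

Otherwise $0<\rho(x)<R$. Since no $a\in A$ is frozen, all the $\{a\}$-classes of $x$ are large. The means of these responses under $p_x$ and $q_x$ therefore differ by at most $2\eta$. Cumulants of orders two and three are central moments, so the cumulant of the mixture is
$$
t_x\kappa_x^A(p)+(1-t_x)\kappa_x^A(q)+O(\eta)=O(\eta).\qquad\square
$$

**Proof of Theorem 4.2.** *Upper bound.* Choose $R=O(\varepsilon^{-4})$ so that the first term in Lemma 5 is at most $\varepsilon/2$. For large $m$, put
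$$
\Delta=m^{1/(4R)},\qquad\lambda=m^{-1/(64R)} .
$$
Run the test of Lemma 2. Its threshold is at most $Cm^{-15/32}$. If $V(p)$ is below this threshold, the second term in Lemma 5 is at most $CR^216^Rm^{-7/32}$, which is less than $\varepsilon/2$ for large $m$.

Next use (2) with $g=4$ and $u_x=\kappa_x^A(p)$. On each large class that is not null, estimate $\bar\kappa^A$ by the class average of $\lambda^{-4}U_x$. By Hoeffding's inequality, the probability that some estimate has error above $1/(2R)$ is at most
$$
30m\exp(-c\Delta\lambda^8/R^2)=30m\exp(-cm^{1/(8R)}/R^2)\longrightarrow0 .
$$

Accept if the test of Lemma 2 accepts and some $q\in\mathcal M$ has cumulants within $1/(2R)$ of all these estimates. Suppose that the estimates are accurate. If $p\in\mathcal M$, then $q=p$ meets the second condition. If $d(p,\mathcal M)>\varepsilon$, then either $V(p)$ reaches the threshold or, by Lemma 5, no such $q$ exists. The error probability is at most $0.1+o(1)$, and the test uses $O(\lambda m)=O(m^{1-c\varepsilon^4})$ observations.

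*Lower bound: the graph.* Let $k=3$, and fix positive integers $R$ and $D$. Each variable of the system has a *type*, which is one of the pairs $12,13,23$.

Begin with a root equation in three variables of height $R$, one of each type. Give each variable $v$ of height $h\ge1$ a further $D$ *downward equations* $(v,v',v'')$. In each, $v'$ and $v''$ are new variables of height $h-1$ having the other two types. We call them its children. Then
$$
(2D)^R\le E\le3(2D)^R,\qquad\deg v\le D+1 .
$$
Apply Lemma 4. Assign the type of $v$ to every edge inside $S_v$, and to every edge from $x_e$ to a designated neighbor $x_{e,i}\in S_v$. All bidirected arcs are ordinary.

Let $z$ satisfy all the downward equations. On $S_v$, with $v$ of type $ab$, let $p^z$ be uniform subject to $\chi_{ab}=z_v$. At the cell of a downward equation, let it be uniform subject to the three corresponding parities. Everywhere else, including the root cell, let it be uniform on $\{000,111\}$.

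For the null, choose $z$ uniformly among these assignments with root values $(0,0,0)$. Then $p^z\in\mathcal M$. For the alternative, choose it uniformly with root values $(1,0,0)$.

*Distance from the model.* Fix an alternative $z$ and any $q\in\mathcal M$. For $v$ of type $ab$, let $t_v$ be the probability under $q$ that $\chi_{ab}\ne z_v$. It is the same on $S_v$ and at the cells of all equations containing $v$.

Since $\chi_{12}+\chi_{13}+\chi_{23}=0$, the three root values of $t$ sum to at least one. For the same reason, $t_v\le t_{v'}+t_{v''}$ in each downward equation. Summing level by level, the values of $t$ at height zero sum to at least $D^R$. Therefore
$$
d(p^z,q)\ge\frac{D^R}{256E}\ge\frac{2^{-R}}{768}. \tag{6}
$$

*Indistinguishability.* Suppose that $1\le n\le E/(800D^2)$, and draw a Poisson number of observations with mean $20n$. This number is less than $n$ with probability below $0.06$.

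Call $v$ *hit* if an observation falls in $S_v$ or in the cell of one of its downward equations. These regions are disjoint for different $v$, and each has covariate probability at most $2D/E$. The variables are thus hit independently, each with probability at most $\pi=1/(20D)$.

Call $v$ *blocked* if it is hit, or if both children in one of its downward equations are blocked. Let $\beta_h$ be the largest probability of being blocked at height $h$. Then
$$
\beta_0\le\pi,\qquad\beta_h\le\pi+D\beta_{h-1}^2 .
$$
By induction, $\beta_h\le2\pi\le0.1$.

Suppose that the first root variable is not blocked. Define an assignment $w$ by putting $1$ at that variable. Whenever $w_v=1$, put $1$ at exactly one unblocked child in each downward equation of $v$. Put $0$ at all other variables.

The assignment $w$ satisfies the downward equations and depends only on the sampled covariate cells. It vanishes on every hit variable and on all its descendants. Thus $z\mapsto z+w$ is a bijection from the null assignments to the alternative assignments, and it preserves $p_x^z$ at every sampled cell. The two laws of the first $n$ observations consequently have total variation distance at most $0.16<1/3$. No test with $n$ observations distinguishes them with the required error.

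Finally, take $R=\lfloor\log_2(1/(1536\varepsilon))\rfloor$, so that (6) exceeds $\varepsilon$. Take $D$ as large as a table of at most $m$ cells allows. Then $E\asymp m/\log m$ and $D\le m^{1/R}$, so
$$
n_3(m,\varepsilon)\gtrsim\frac{m^{1-2/R}}{\log m}\gtrsim m^{1-3/R}.
$$
Since $R\ge c\log(1/\varepsilon)$ for $\varepsilon\le\varepsilon_0$, the theorem follows. □
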